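# A cube law for the sensor network localization game: How many anchors make its distributed algorithm exact

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider the potential game for sensor network localization together with the distributed algorithm of Xu et al., which confines every canonical dual variable to an interval $[0,W]$. We ask how many anchors this algorithm needs in order to return true positions from every initial state. Its possible outputs are the solutions of the second-order cone relaxation. For $N$ random sensors in the unit square with sensing range $r$, we show that the answer is governed by the single length $\rho=Nr^3$. Three fixed anchors recover no sensor when $\rho$ is small, and most of their triangle when $\rho$ is large. For $\rho\le1$ and at least logarithmic degree, the best placement needs order $1/\rho$ anchors, while a random placement needs order $1/\rho^2$. The critical fraction of random anchors is therefore the inverse cube of the mean degree. The upper and lower bounds match up to constant factors.

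## I. Introduction

In a wireless sensor network, a few nodes, called anchors, know their positions. The other nodes, called sensors, measure their distances to the nodes within a range $r$. Sensor network localization (SNL) is the task of computing the sensor positions from these data. Anchors are expensive and a long range consumes power, so it matters how much of each an algorithm requires.

### A. Motivations and Challenges

Xu et al. [1] model SNL as a non-convex potential game and attach a canonical dual variable to each edge. Their centralized algorithm keeps the dual vector in a set defined by a matrix inequality. To obtain a distributed algorithm, they replace this set by a box $[0,W]^q$. They prove convergence, and they show that the limit solves the problem *if* it passes a duality check [1, Theorem 4]. They do not determine when this happens.

We ask what the box costs in anchors and range. One might expect that it suffices to surround a well-connected network by anchors. In fact, three fixed anchors recover no sensor at all until the mean degree reaches order $N^{1/3}$.

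The relevant scale can be guessed as follows. A chord of length $r$ cuts from a disc of radius $\rho$ a cap whose area is of order $r^3/\rho$. This cap holds about one sensor when $\rho=Nr^3$. The difficulty is that at this scale a positive fraction of caps are empty and a positive fraction are not. Moreover, exact recovery requires a global balance of forces.

### B. Contributions

(i) We prove an outer bound on the recovered set in every dimension, and a matching inner bound in the plane (Theorems 1 and 2).

(ii) For three fixed anchors, we show that the critical range has order $N^{-1/3}$. Above it, the unrecovered layer along the sides of their triangle has width of order $1/(Nr^3)$ (Theorem 3).

(iii) For random anchors in the plane, let $t$ be the anchor-to-sensor ratio times the cube of $Nr^2$. The recovered fraction has order $t^3$ for small $t$, and it is asymptotically one once $t$ exceeds a constant (Theorem 4). An optimal placement needs only the square root of the number of random anchors (Theorem 5).

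### C. Related work

**Convex relaxations of SNL.** Upper bounds on distances were used as convex constraints by Doherty et al. [2]. Tseng [3] analyzed the second-order cone programming (SOCP) relaxation, and Soares et al. [4] gave distributed algorithms for the related disk relaxation. The closest earlier result is Tseng's: a uniquely positioned sensor lies in the convex hull of its uniquely positioned neighbors, and hence of the anchors. We know of no earlier threshold for the number of anchors. The semidefinite relaxation behaves very differently. It is exact with three mutually adjacent anchors at degree of order $\log N$ [5], [6].

**Webs under tension.** Our certificates are the spider-web stresses of Connelly [7], produced by Maxwell's lifting [8]. Webs with freely chosen nodes are studied in [9]. The loss of tension caused by random holes in a continuous membrane is studied in [10], [11]. In our problem the nodes are random and every cable must be short.

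**Random convex structures.** The exponent $1/3$ appears in the longest convex chain problem [12], and curved barriers are used for convex hull peeling in [13]. We borrow from [14] the idea of building a barrier by percolation and then smoothing it.

### D. Outline

Section II collects known tools, and Section III states the problem. Section IV bounds the recovered set, and Section V derives the anchor requirements. Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

**Notation.** The dimension is $n\ge2$, and $B(x,s)$ is a closed ball. Positive constants $c,C$ may change from line to line. They depend only on $n$ unless stated otherwise.

**Saddle points.** For a smooth convex-concave function on a product of compact convex sets, the projected extra-gradient method converges to a saddle point when its stepsize is below the reciprocal of the Lipschitz constant of the gradient [15]. Every saddle point is a fixed point of the method.

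**Poisson processes.** We use the Mecke formula [16]. It expresses the expected sum over $k$-tuples of distinct Poisson points as an integral, against the intensity, over $k$ points added to the process.

**Oriented percolation.** There are $p_0<1$ and $\vartheta>0$ with the following property [17]. If the sites of $\mathbb Z^2$ are open independently with probability $p_0$, then with probability $\vartheta$ an infinite open path with steps $(1,\pm1)$ starts at the origin.

A *bridge* is a sequence of sites $(j,k_j)$, $0\le j\le m$, with $k_0=k_m=0$ and $|k_{j+1}-k_j|\le1$, whose sites are open for $0<j<m$. For every $m$,
$$
\Pr(\text{a bridge exists})\ge\vartheta^2/4. \tag{1}
$$
Indeed, by symmetry, an open path from $(0,0)$ reaches column $m$ at a nonnegative height with probability at least $\vartheta/2$. The same holds for a path from $(m,0)$ to column $0$. By Harris's inequality, both exist with probability at least $\vartheta^2/4$. Their pointwise minimum is a bridge.

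**Topology.** If finitely many disjoint compact subsets of $\mathbb R^n$ each have a connected complement, then so does their union (the Phragmén–Brouwer property).

## III. Problem formulation

In this section, we identify the outputs of the distributed algorithm and introduce the random model.

### A. The game and its distributed algorithm

The nodes have distinct true positions $x_i^\star$. The edge set $\mathcal E$ consists of the pairs that contain a sensor and satisfy $d_{ij}=\|x_i^\star-x_j^\star\|\le r$. Sensor $i$ chooses $x_i\in\Omega_i$, while $x_j=x_j^\star$ for every anchor $j$. The potential and the complementary function of [1] are
$$
\Phi(\boldsymbol x)=\sum_{\mathcal E}\big(\|x_i-x_j\|^2-d_{ij}^2\big)^2,\qquad
\Gamma(\boldsymbol x,\sigma)=\sum_{\mathcal E}\Big[\sigma_{ij}\big(\|x_i-x_j\|^2-d_{ij}^2\big)-\frac{\sigma_{ij}^2}{4}\Big].
$$
The distributed algorithm DSDEG [1, Algorithm 2] is the projected extra-gradient method for $\Gamma$. Each dual variable between two sensors is the average of two local copies, and all dual variables are kept in $[0,W]$.

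**Assumption 1.** Each $\Omega_i$ is compact and convex, with $x_i^\star$ in its interior. The stepsize satisfies the condition in Section II.

The solution set of the SOCP relaxation is
$$
\mathcal C=\Big\{\boldsymbol x\in\textstyle\prod_i\Omega_i:\ \|x_i-x_j\|\le d_{ij}\ \text{ for all }(i,j)\in\mathcal E\Big\}.
$$

**Lemma 1.** *The set of limits of DSDEG, over all feasible initial states, is $\mathcal C\times\{0\}$.*

**Definition 1.** Sensor $i$ is *recovered* if $x_i=x_i^\star$ for every $\boldsymbol x\in\mathcal C$.

Thus a sensor is recovered exactly when DSDEG finds its true position from every initial state. By convexity, this does not depend on the sets $\Omega_i$. A recovered sensor stays recovered when nodes are added.

For $n=2$, call a sensor *exposed* if it lies on the boundary of an open disc of radius $r/2$ that contains no sensor.

**Lemma 2.**

*i) Let $V$ be a set of sensors. Put weights $\omega_{ij}=\omega_{ji}\ge0$ on the edges that join a sensor of $V$ to a sensor of $V$, to a recovered sensor, or to an anchor. Suppose that each $i\in V$ has an edge of positive weight and satisfies*
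$$
\sum\nolimits_j\omega_{ij}(x_i^\star-x_j^\star)=0. \tag{2}
$$
*Then every sensor of $V$ is recovered.*

*ii) A recovered sensor lies in the convex hull of those of its neighbors that are anchors or recovered sensors.*

*iii) For $n=2$, each connected component of the graph of unrecovered sensors contains an exposed sensor.*

Parts i) and ii) are essentially due to [7] and [3], respectively. Both lemmas are proved in Appendix A.

### B. Random networks

The sensors form a Poisson process of intensity $N$ in $[0,1]^n$. The anchors form a finite set that is independent of the sensors. Define
$$
\mu=Nr^n,\qquad \rho=\mu r=Nr^{n+1},\qquad \theta=\frac1N\,\mathbb E\,[\text{number of recovered sensors}].
$$
We assume $\mu\ge1$. In the plane, a sensor away from the boundary has $\pi\mu$ sensor neighbors on average.

**Problem 1.**

(i) Which sensors does a given set of anchors recover?

(ii) How many anchors, placed at random or by design, bring $\theta$ close to one?

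## IV. Derivation of the recovered region

In this section and in Appendices B–E, lengths are measured in units of $r$. The range is then $1$, the sensor intensity is $\mu$, and the length $\rho$ becomes $\mu$.

### A. Outer bound

The first theorem says that a ball whose radius is a large multiple of $\mu$ can be moved in from infinity without meeting a recovered sensor. Only anchors and some rare exceptional sensors can stop it.

**Theorem 1.** *There is a constant $A\ge4$ such that, for every $R\ge A\mu$, some sensors can be designated as* snags *with the following properties.*

*i) Whether a sensor is a snag depends only on the sensors within distance $\sqrt R+1$ of it. For every $b>0$, a sensor added at any given location is a snag with probability at most $C_bR^{-b}$, where $C_b$ depends only on $b$ and $n$.*

*ii) Almost surely, if $z$ is joined to infinity by a curve that stays at distance more than $2R+2\sqrt R$ from all anchors and snags, then $B(z,2R)$ contains no recovered sensor.*

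The proof is in Appendix B. It shows that one point at which a ball is stopped forces a second such point far away. The probability is therefore squared from one scale to the next.

### B. Inner bound

**Theorem 2.** *Let $n=2$. Suppose that three anchors span a triangle $T$ inside the square, with diameter $L$ and all angles at least $\alpha>0$. Consider the network formed by these anchors and the sensors in $T$. With probability at least $1-Ce^{-cL}$, it recovers every sensor of $T$ whose distance from $\partial T$ exceeds $1+CL^2/\mu$. The constants depend only on $\alpha$.*

The proof is in Appendix C. It joins each pair of anchors by an almost circular chain of sensors, and stretches a web of short cables between the three chains.

## V. Anchor requirements

We now return to the original unit of length.

### A. Fixed anchors

**Theorem 3.** *Fix the anchors and $\rho>0$, and let $N\to\infty$. There are constants $c,C$, depending on the anchors, such that the following hold with probability tending to one.*

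*i) In any dimension, if $\rho\le c$, then no sensor is recovered.*

*ii) Let $n=2$, and let the anchors be three non-collinear points of the square. Every sensor of their triangle at distance more than $C/\rho$ from its boundary is recovered. If $\rho\ge C$, then no sensor within $c/\rho$ of the midpoint of a side is recovered.*

**Proof.** Apply Theorem 1 with $R=A\mu$. Since $\mu$ grows like a power of $N$, with probability tending to one there is no snag. In the original units, the moving ball has radius $2A\rho$, and its required clearance $2r\sqrt R$ from the anchors tends to zero.

For i), choose $c$ so that the anchors are more than $7A\rho$ apart. By Theorem 1, every recovered sensor is within $3A\rho$ of an anchor. Among those near a given anchor, the one farthest from it would violate Lemma 2 ii). Hence there are none.

The first claim of ii) is Theorem 2 with $L$ of order $1/r$. For the second, consider a side of length $l$. Move the disc toward it from outside, along its perpendicular bisector, until the disc crosses the side by $l^2/(32A\rho)$. For large $\rho$, the disc keeps a positive distance from all three anchors. It then contains every point within $l^2/(32A\rho)$ of the midpoint. $\square$

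### B. Random anchors

**Theorem 4 (cube law).** *Let the anchors form a Poisson process of intensity $M$ in $[0,1]^n$, and put*
$$
t=M\rho^n=\frac MN\,\mu^{n+1}.
$$

*i) In every dimension, $\theta\le Ct^{n+1}$.*

*ii) If $n=2$, $\mu\ge C$ and $\rho\le1$, then $\theta\ge c\min\{t,1\}^3$.*

*iii) If in addition $t\ge C$, then $\theta\ge1-C(e^{-c\mu}+\rho)$.*

The proof is in Appendix D. In the planar limit $\mu\to\infty$, $\rho\to0$, the theorem gives a phase transition at a bounded value of $t$. The recovered fraction has order $t^3$ when $t$ is small, and tends to one when $t$ is a large constant.

### C. Designed anchors

**Theorem 5.** *Let $n=2$ and $\rho\le1$.*

*i) Every deterministic placement of $M$ anchors has $\theta\le C(M\rho)^2$.*

*ii) Fix $\varepsilon\in(0,1/4)$, and let $N\to\infty$ with $\mu\ge C\log N$. Some placement of at most $C(1/\rho+1/\varepsilon)$ anchors recovers, with probability tending to one, every sensor at distance at least $\varepsilon$ from the boundary of the square.*

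The proof is in Appendix E.

**Remark 1.** Take $\mu=C\log N$, where three anchors suffice for the semidefinite relaxation [6]. To recover half of the sensors, DSDEG needs order $\sqrt N/(\log N)^{3/2}$ optimally placed anchors, or order $N/(\log N)^3$ random ones.

**Remark 2.** The negative results use recovery only through Lemma 2 ii). Theorems 1–5 therefore also hold for the largest set of sensors in which each member lies in the convex hull of neighboring members and anchors. This is the geometric hypothesis of barycentric localization [18].

## VI. Concluding Remarks

We have determined, up to constant factors, the range and the number of anchors at which the box-constrained dual algorithm becomes exact on random planar networks. The same thresholds hold for every method whose set of outputs is the SOCP solution set.

Three questions remain open. First, we have not proved that the thresholds have sharp constants. Second, for $n\ge3$ we have proved only the necessity of an anchor ratio of order $\mu^{-(n+1)}$. Third, our results concern exactness. They give no lower bound on the error of an unrecovered sensor, which we expect to be very small deep inside the convex hull of the anchors.

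## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** On the box, $\Gamma$ is convex-concave, so the limits are exactly its saddle points. At a saddle point,
$$
0=\Gamma(\boldsymbol x,0)\le\Gamma(\boldsymbol x,\sigma)\le\Gamma(\boldsymbol x^\star,\sigma)=-\|\sigma\|^2/4 .
$$
Hence $\sigma=0$, and the nonnegative local copies vanish too. Since $\Gamma(\cdot,0)\equiv0$, the pair $(\boldsymbol x,0)$ is a saddle point exactly when $0$ maximizes $\Gamma(\boldsymbol x,\cdot)$. This means $\boldsymbol x\in\mathcal C$. $\square$

**Lemma 2.** i) For $\boldsymbol x\in\mathcal C$, put $v_i=x_i-x_i^\star$. This vanishes at anchors and recovered sensors. By (2),
$$
0\ge\sum\omega_{ij}\big(\|x_i-x_j\|^2-d_{ij}^2\big)=\sum\omega_{ij}\|v_i-v_j\|^2 .
$$
So $v$ is constant on each component of the support of $\omega$. An extreme point of a component cannot satisfy (2). Each component therefore contains a node outside $V$, where $v=0$.

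ii) By averaging, choose $\bar{\boldsymbol x}\in\mathcal C$ at which every edge that is slack somewhere on $\mathcal C$ is slack. If an edge is tight throughout $\mathcal C$, then $x_i-x_j$ is constant on $\mathcal C$, because a sphere contains no segment. Thus all edges from a recovered sensor $i$ to unrecovered sensors are slack at $\bar{\boldsymbol x}$.

Suppose that $x_i^\star$ is outside the convex hull of its other neighbors. Move $\bar x_i$ slightly toward the nearest point of that hull, or arbitrarily if the hull is empty. The result lies in $\mathcal C$, a contradiction.

iii) Suppose that a component $V$ has no exposed sensor. In the Voronoi diagram of the sensors, the cell of each $i\in V$ lies in $B(x_i^\star,r/2)$. Its Voronoi neighbors are therefore within range. Let $\omega_{ij}$ be the length of the common side of the two cells, divided by $d_{ij}$. The outer normals of a polygon, weighted by its side lengths, sum to zero, which gives (2). By i), $V$ is recovered, a contradiction. $\square$

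## Appendix B. Proof of Theorem 1

A set $S$ is *balanced at* $y\in S$ if every open half-space with $y$ on its boundary meets $S\cap B(y,1)$.

Let $\mathcal P$ be the set of sensors. Call $(x,z)$ an *$L$-contact* if there is a set $S$ such that:

- $x\in S\subseteq(\mathcal P\cup\{x\})\cap B(x,L+1)$;
- $S$ is balanced at each of its points in $B(x,L)$;
- no point of $S$ is closer to $z$ than $x$ is.

An $L$-contact is an $L'$-contact for every $L'\le L$. A sensor $x$ is a *snag* if $(x,z)$ is a $\sqrt R$-contact for some $z$ with $\|z-x\|=2R$. This definition has the locality stated in i).

**Proof of ii).** Almost surely, no sensor lies in the affine hull of $n$ other nodes. By Carathéodory's theorem, each recovered sensor then lies in the interior of the hull in Lemma 2 ii).

If the claim fails, some point $z_1$ of the curve is at distance exactly $2R$ from its nearest recovered sensor $x$. No anchor lies in $B(x,\sqrt R+1)$. The recovered sensors in this ball therefore show that $(x,z_1)$ is a $\sqrt R$-contact. So $x$ is a snag, contrary to the choice of the curve.

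**Proof of i).** Adding sensors preserves contacts, so we may let $\mathcal P$ be a Poisson process on all of $\mathbb R^n$. Define
$$
R_k=(2-2^{-k})R,\qquad L_0=1,\qquad L_{k+1}=2^{k+8}L_k .
$$
Let $E_k(\zeta)$ be the event that $(0,z)$ is an $L_k$-contact for some $z\in B(\zeta,1)$ with $\|z\|\ge R_k$. It is empty unless $\|\zeta\|\ge R/2$. Put $q_k=\sup_\zeta\Pr(E_k(\zeta))$. Any set $S$ that witnesses a contact $(0,z)$ satisfies
$$
y\cdot z\le\|y\|^2/2\qquad(y\in S). \tag{3}
$$

**Step 1: the first scale.** On $E_0(\zeta)$, balance at $0$ and (3) give a sensor $y\in B(0,1)$ with $0<y\cdot\zeta\le3/2$. These conditions define a region of volume at most $C/R$. Hence $q_0\le C/A$.

**Step 2: a second contact.** Suppose that $L:=L_{k+1}\le\sqrt R$ and that $E_{k+1}(\zeta)$ occurs, with center $z$ and witness $S$. Then $E_k(\zeta)$ occurs as well.

Start at $0$ and repeatedly step to a neighbor in $S$ that has a larger inner product with $z$. Since $S$ is finite and balanced in $B(0,L)$, this walk leaves $B(0,L)$. It therefore visits a point $y$ with
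$$
6L_k\le\|y\|\le7L_k,\qquad y\cdot z>0 .
$$
Put $\epsilon=2^{-k-3}$ and $z'=(1-\epsilon)z+2y$. Let $x'$ be a point of $S$ nearest to $z'$. It minimizes over $S$ the function
$$
\psi(x)=\|x\|^2-2(1-\epsilon)\,x\cdot z-4\,x\cdot y .
$$
By (3),
$$
\epsilon\|x'\|^2-4\|x'\|\|y\|\le\psi(x')\le\psi(y)\le-3\|y\|^2 .
$$
Thus $\frac34\|y\|\le\|x'\|\le4\|y\|/\epsilon$, which gives
$$
\|x'\|>2L_k+2,\qquad \|x'\|+2\|y\|+L_k\le L. \tag{4}
$$
The inequality $\psi(x')\le-3\|y\|^2$ also gives
$$
2(1-\epsilon)\,x'\cdot z\ge\|x'-2y\|^2-\|y\|^2\ge-\|y\|^2 .
$$
Together with (3), this yields $|x'\cdot\zeta|\le2L^2$. So $x'$ belongs to the deterministic set
$$
\Sigma=\{x:\ 2L_k+2<\|x\|\le L,\ |x\cdot\zeta|\le2L^2\},
$$
whose volume is at most $CL^{n+1}/R$.

By (4), the set $S\cap B(x',L_k+1)$ omits the origin and witnesses that $(x',z')$ is an $L_k$-contact. Since $L\le R/L\le2^{-k-8}R$,
$$
\|z'-x'\|\ge(1-\epsilon)R_{k+1}-L\ge R_k .
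$$
Moreover, $z'-x'$ lies in $B((1-\epsilon)\zeta,L+1)$, which is covered by $CL^n$ unit balls. Hence the translate to $x'$ of $E_k(\zeta')$ occurs for one of $CL^n$ fixed centers $\zeta'$.

**Step 3: iteration.** For $x'\in\Sigma$, the two events of level $k$ depend on disjoint balls. The Mecke formula and $\mu\le R$ give
$$
q_{k+1}\le CL_{k+1}^{2n+1}q_k^2 .
$$
Since $\log L_k=O(k^2)$, the series $\sum_k2^{-k}\log(CL_{k+1}^{2n+1})$ converges. Therefore $q_k\le(Cq_0)^{2^k}$ whenever $L_k\le\sqrt R$. For $A$ large, this is at most $\exp(-2^k)$.

The largest such $k$ is at least $\sqrt{\log_2R}-16$. Covering the sphere of radius $2R$ by unit balls bounds the probability of a snag by $CR^n\exp(-2^k)$. This decays faster than every power of $R$. $\square$

## Appendix C. Proof of Theorem 2

An affine map, with distortion bounded in terms of $\alpha$, takes $T$ to an equilateral triangle of side $L$. It preserves (2) and changes the intensity by a bounded factor. We may therefore take $T$ equilateral, provided that all weighted segments have length at most $21\ell_0$, for a small constant $\ell_0=\ell_0(\alpha)\le1/21$.

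We may assume that $L$ is large. Choose $\ell\in[\ell_0/2,\ell_0]$ so that $m=L/\ell$ is an integer. Put
$$
\eta=\ell/C_0,\qquad\delta=\eta\ell,\qquad K=\kappa\mu/L .
$$
Here $C_0\ge8$ is the absolute constant of Step 2, and $\kappa=\kappa(\alpha)$ is fixed in Step 1. We may assume $K\ge10$, since otherwise the theorem is vacuous for large $C$.

**Step 1: three chains.** Use coordinates $(s,h)$ in which a given side is $[0,L]\times\{0\}$ and $T$ lies in $h\ge0$. Write $\bar s=\min\{s,L-s\}$. For $\tau=K(L+i)$, with integer $0\le i\le L$, define
$$
g_\tau(s,h)=h^2+\tau h-s(L-s).
$$
Its zero set is a circle through the two anchors of this side. For integers $0<j<m$ and $|k|\le\min\{j,m-j\}$, define the cell
$$
\{(s,h):\ |s-j\ell|\le\ell/4,\ \ h>0,\ \ |g_\tau-k\delta|<\delta/2\}.
$$
In a cell, $\bar s\ge\frac34\ell\min\{j,m-j\}$, so $|g_\tau|\le2\eta\bar s$. It follows that $L\bar s/4\le h(h+\tau)\le2L\bar s$, and hence
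$$
\frac{\bar s}{12K}\le h\le\frac{2\bar s}{K}\le\frac{\bar s}5 . \tag{5}
$$
In particular, the cells lie in $T$. Cells with the same $\tau$ are disjoint. So are cells with $\tau\ne\tau'$, because a common point would satisfy $|g_\tau-g_{\tau'}|\ge Kh\ge\bar s/12>4\eta\bar s$.

Since $\partial_hg_\tau\le3KL$ on the cells, each has area at least $\ell\delta/(6KL)$. It contains a sensor with probability at least $1-e^{-\ell\delta/(6\kappa)}$. Fix $\kappa\le1$ so that this is at least $p_0$.

Declare $(j,k)$ open if its cell contains a sensor. By (1) and independence, some $\tau$ has a bridge, except with probability $(1-\vartheta^2/4)^L$. Choose one sensor from each cell of this bridge and add the two anchors.

Doing this for each side gives chains $Y_1,Y_2,Y_3$ and functions $g_1,g_2,g_3$. We also require that every disc of radius $\ell$ in $T$ contain a sensor. Since $\mu\ge L$, the total failure probability is at most $Ce^{-cL}$. The rest of the proof is deterministic.

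Consecutive points of a chain differ by at most $3\ell/2$ in $s$. They differ by at most $2\ell L$ in $h(h+\tau)$, and so by at most $\ell/5$ in $h$. The segments joining them, called *links*, thus have length at most $2\ell$.

**Step 2: a convex function adapted to the chains.** Put $Y=Y_1\cup Y_2\cup Y_3$ and $Q_e=\operatorname{conv}Y_e$. By (5), $h\le\bar s/5$ throughout $Q_e$. Let $y\in Q_e$ and $y'\in Q_{e'}$ with $e\ne e'$, and let $\bar s\ge\bar s'$ be their coordinates relative to their own sides. The distance from $y$ to the line of side $e'$ is at least $(\sqrt3/2-1/10)\bar s$, while that from $y'$ is at most $\bar s/5$. Therefore
$$
\|y-y'\|\ge\tfrac12\max\{\bar s,\bar s'\}. \tag{6}
$$

Define $w=g_e$ on $Y_e$. This is consistent, since it vanishes at the anchors. Points of one chain with indices $j\ne j'$ are at least $|j-j'|\ell/2$ apart, and their values differ by at most $2|j-j'|\delta$. For points of different chains, use (6) and $|w|\le2\eta\bar s$. It follows that the points of $Y$ are more than $\ell/4$ apart and that $w$ is $8\eta$-Lipschitz.

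Extend $w$ to the plane with the same Lipschitz constant, and mollify it at scale $\ell$. This changes its values by at most $8\eta\ell$. Restore the values on $Y$ with disjoint bump functions of radius $\ell/8$. For an absolute constant $C_0$, we obtain a smooth function $u$ with
$$
u=w\ \text{ on }Y,\qquad\|\nabla u\|\le C_0\eta=\ell,\qquad\|\nabla^2u\|\le C_0\eta/\ell=1 .
$$
Put $f(x)=\|x\|^2-u(x)$, so that $I\preceq\nabla^2f\preceq3I$.

The function $f_e=g_e-u$ differs from $f$ by an affine function and vanishes on $Y_e$. Hence $Y_e$ lies on the boundary of the strictly convex set $\{f_e\le0\}$. The polygon $Q_e$ is therefore bounded by side $e$ and the links of $Y_e$.

On these links, $f_e\ge-\frac32\ell^2$. Also $\partial_hf_e\ge KL-\ell$ for $h\ge0$. Moving upward from a link, we obtain
$$
f_e(p)>0\quad\text{if }p\in T\text{ and }\operatorname{dist}(p,Q_e)\ge\ell/4. \tag{7}
$$
By (6), this applies to every sensor of $Y\setminus Y_e$. It also applies to the anchor opposite side $e$.

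**Step 3: lifting.** Let $V$ consist of $Y$ and all sensors in $T$ at distance at least $\ell/4$ from $Q_1\cup Q_2\cup Q_3$. By (5), it contains every sensor of $T$ farther than $L/K+\ell$ from $\partial T$.

Let $\hat f$ be the largest convex function on $T$ that is at most $f$ on $V$. Its maximal domains of linearity, called faces, tile $T$ by convex polygons. Since $f$ is strictly convex, the vertex set of this tiling is $V$. By (7), $f_e\ge0$ on $V$, with equality exactly on $Y_e$. So each $Q_e$ is a face.

Let $D$ be the closure of $T\setminus(Q_1\cup Q_2\cup Q_3)$. Its boundary is contained in the links. By (6), the polygons $Q_e$ meet only at anchors, so every interior edge of the tiling lies in $D$.

We claim that every $p\in D$ lies in $\operatorname{conv}(V\cap B(p,6\ell))$. It suffices to find a point of $V\cap B(p,6\ell)$ in each closed half-plane $H$ with $p\in\partial H$.

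- If the half-disc $H\cap B(p,4\ell)$ meets a link, one endpoint of that link qualifies.
- Otherwise, the half-disc lies in the interior of $D$ and contains a disc of radius $2\ell$. The concentric disc of radius $\ell$ contains a sensor, and this sensor belongs to $V$.

Now let $p$ be the midpoint of an interior edge $[y,y']$. The claim and the bounds on $\nabla^2f$ give
$$
f(p)+\tfrac18\|y-y'\|^2\le\hat f(p)\le f(p)+\tfrac32(6\ell)^2 .
$$
Hence $\|y-y'\|\le21\ell$.

Across an interior edge, $\nabla\hat f$ jumps by a positive multiple of the unit normal in the direction of crossing. Give the edge a weight equal to the size of this jump divided by its length. The jumps around an interior vertex sum to zero. After a rotation through a right angle, this is (2). Every sensor of $V$ is an interior vertex, so Lemma 2 i) shows that all of them are recovered. Finally, $L/K=L^2/(\kappa\mu)$. $\square$

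## Appendix D. Proof of Theorem 4

By the Mecke formula, $\theta$ is the average over $x$ of the probability that a sensor added at $x$ is recovered. In units of $r$, the anchors have intensity $t/\mu^n$.

**Proof of i).** Take $R=A'\mu$, with a large constant $A'\ge A$. Tile space by cubes of side $6R$, and call two cubes adjacent if they touch. *Mark* a cube if it contains an anchor or a snag. We first prove the following statement, which holds for any set of anchors.

> $(\ast)$ If a sensor at $x$ is recovered, then for some $k\ge1$ the ball $B(x,C_1kR)$ contains a connected set of $k$ marked cubes and at least $n+1$ anchors.

Let $\mathcal K$ be the component of $x$ in the graph of recovered sensors and anchors, drawn with straight edges. By Lemma 2 ii), the extreme points of $\operatorname{conv}\mathcal K$ are anchors. Almost surely $x$ is not in the affine hull of $n$ anchors, so $\mathcal K$ contains at least $n+1$ of them.

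Let $O$ be the union of the balls of radius $3R$ about the anchors and snags. Every point of $\mathcal K$ is within distance $1$ of a recovered sensor. By Theorem 1 ii), $\mathcal K$ misses the unbounded component of $\mathbb R^n\setminus O$.

Fill each component of $O$ by adding the bounded components of its complement. Any two filled sets are nested or disjoint, and the complement of their union is connected by the Phragmén–Brouwer property. Hence $\mathcal K$ lies in one filled component. The cubes containing the centers of its balls form a connected set of some size $k$, and its diameter is at most $CkR$. This proves $(\ast)$.

A cube is marked with probability at most $C(A')^nt+C/A'$, by Theorem 1 i) with $b=n+2$. The marks of pairwise non-adjacent cubes are independent. Adding one sensor and $n+1$ anchors affects at most $C$ cubes.

The ball in $(\ast)$ contains at most $C^k$ connected sets of $k$ cubes. Each includes at least $3^{-n}k-C$ unaffected, pairwise non-adjacent cubes. Choose $A'$ large, and then suppose that $t$ is small. The probability that one of these sets is entirely marked is then at most $C2^{-k}$, wherever the nodes are added. Applying the Mecke formula to the $n+1$ anchors gives
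$$
\theta\le\sum_{k\ge1}(Ck^nt)^{n+1}\,C2^{-k}\le Ct^{n+1}.
$$
If $t$ is not small, the bound follows from $\theta\le1$.

**Proof of ii).** Let $L=c_2\mu$, with $c_2\le1/8$ a small constant. For a point $z$ at distance at least $2L$ from the boundary, take an equilateral triangle with center $z$ and circumradius $L$. Draw discs of radius $L/10$ about its vertices. Any three points, one from each disc, span a triangle that contains $B(z,2L/5)$, has diameter in $[L,2L]$, and has all angles at least $\pi/4$.

Call $z$ *good* if each disc contains an anchor and the conclusion of Theorem 2 holds for three such anchors, selected by a fixed rule. For $c_2$ small and $\mu$ large, all sensors in $B(z,L/4)$ are then recovered. Goodness depends only on the nodes in $B(z,2L)$, and
$$
\Pr(z\text{ is good})\ge(1-e^{-ct})^3(1-Ce^{-c\mu}). \tag{8}
$$

A sensor added at distance at least $1$ from the boundary is exposed with probability at most $Ce^{-c\mu}$. Indeed, one of boundedly many fixed discs of radius $1/4$ must then be empty. This event is independent of the anchors, so (8) remains valid with the extra requirement that a sensor added at $z$ is not exposed.

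Such a sensor is recovered, by Lemma 2 iii). Since $Lr\le1/8$, the admissible points $z$ fill at least a quarter of the square. This proves ii).

**Proof of iii).** Take a square grid of spacing $L/4$, and define goodness before the sensor at $x$ is added. Let $\Delta$ be the smaller of $\mu^2$ and the distance from $x$ to the boundary minus $3L$. Suppose that $\Delta\ge0$ and that $x$ is not recovered. By Lemma 2 iii), one of two events occurs.

- The ball $B(x,\Delta)$ contains an exposed sensor. This has probability at most $C\mu^5e^{-c\mu}$.
- A path of unrecovered sensors leads from $x$ out of $B(x,\Delta)$. The grid points nearest to its sensors in that ball, other than $x$, are not good. They contain a self-avoiding grid path, with diagonal steps allowed, that starts next to $x$ and has at least $c\Delta/L-C$ points.

There are at most $C8^k$ such grid paths with $k$ points. Each contains at least $ck$ points whose goodness events are independent. By (8), the second event has probability at most $Ce^{-c\Delta/L}$ once $t$ and $\mu$ are large.

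Averaging over $x$ gives $1-\theta\le Ce^{-c\mu}+CLr$, and $Lr\le\rho$. $\square$

## Appendix E. Proof of Theorem 5

**Proof of i).** We use the cubes of Appendix D. Let $Z$ be the set of points $x$ such that, for some $k\ge1$, the ball $B(x,C_1kR)$ contains at least $k/2$ anchors. By the Vitali covering lemma, there are disjoint balls of this kind whose fivefold dilates cover $Z$. Their indices satisfy $\sum k_i\le2M$. Hence $Z$ has area at most $C\sum k_i^2R^2\le CM^2R^2$.

Suppose that a sensor added at $x\notin Z$ is recovered. Then at least half of the $k$ cubes in $(\ast)$ contain snags. The count in Appendix D, with an extra factor $2^k$ for the choice of these cubes, bounds the probability of this by $C2^{-k}$ when $A'$ is large. Also, $x$ must be within $C_1kR$ of an anchor, which confines it to an area of at most $CMk^2R^2$.

The square has area $r^{-2}$, and $Rr=A'\rho$. Therefore
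$$
\theta\le Cr^2R^2\Big(M^2+M\sum_{k\ge1}k^22^{-k}\Big)\le C(M\rho)^2 .
$$

**Proof of ii).** Let $L=\min\{c_2\mu,\ \varepsilon/(4r)\}$. Along the square curve at distance $\varepsilon/(2r)$ from the boundary, choose $O(1/(Lr))$ points $z$ with spacing at most $L/8$. For each, put anchors at the vertices of an equilateral triangle with center $z$ and circumradius $L$. This uses at most $C(1/\rho+1/\varepsilon)$ anchors.

We have $N^{1/3}\le1/r\le N^{1/2}$ and $\mu\ge C\log N$. By Theorem 2 and a union bound, with probability tending to one all sensors in all the discs $B(z,L/4)$ are recovered. With probability at least $1-CNe^{-c\mu}$, every exposed sensor is within distance $1$ of the boundary.

By Lemma 2 iii), an unrecovered sensor inside the curve would then be joined to the boundary layer by a path of unrecovered sensors. Some sensor of this path would lie within distance $1$ of the curve, and hence in one of the discs $B(z,L/4)$. This is a contradiction. $\square$

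## References

[1] G. Xu, G. Chen, Y. Hong, B. Fidan, T. Parisini, and K. H. Johansson, "Global solution to sensor network localization: A non-convex potential game approach and its distributed implementation," arXiv:2401.02471, 2024.

[2] L. Doherty, K. S. J. Pister, and L. El Ghaoui, "Convex position estimation in wireless sensor networks," in *Proc. IEEE INFOCOM*, 2001.

[3] P. Tseng, "Second-order cone programming relaxation of sensor network localization," *SIAM J. Optim.*, vol. 18, 2007.

[4] C. Soares, J. Xavier, and J. Gomes, "Simple and fast convex relaxation method for cooperative localization in sensor networks using range measurements," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[5] A. M.-C. So and Y. Ye, "Theory of semidefinite programming for sensor network localization," *Math. Program.*, vol. 109, 2007.

[6] D. Shamsi, N. Taheri, Z. Zhu, and Y. Ye, "Conditions for correct sensor network localization using SDP relaxation," arXiv:1010.2262.

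[7] R. Connelly, "Rigidity and energy," *Invent. Math.*, vol. 66, 1982.

[8] J. C. Maxwell, "On reciprocal figures and diagrams of forces," *Philos. Mag.*, vol. 27, 1864.

[9] G. Bouchitté, O. Mattei, G. W. Milton, and P. Seppecher, "On the forces that cable webs under tension can support and how to design cable webs to channel stresses," arXiv:1810.12421.

[10] M. Menshikov, K. Rybnikov, and S. Volkov, "Loss of tension in an infinite membrane with holes distributed by Poisson law," arXiv:math/9909187.

[11] L. Early and S. Volkov, "The loss of tension in an infinite membrane with holes of decaying spatial density," arXiv:2606.17792, 2026.

[12] G. Ambrus and I. Bárány, "Longest convex chains," *Random Struct. Algorithms*, vol. 35, 2009.

[13] J. Calder and C. K. Smart, "The limit shape of convex hull peeling," *Duke Math. J.*, vol. 169, 2020.

[14] N. Dirr, P. W. Dondl, and M. Scheutzow, "Pinning of interfaces in random media," *Interfaces Free Bound.*, vol. 13, 2011.

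[15] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekon. Mat. Metody*, vol. 12, 1976.

[16] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.

[17] R. Durrett, "Oriented percolation in two dimensions," *Ann. Probab.*, vol. 12, 1984.

[18] U. A. Khan, S. Kar, and J. M. F. Moura, "Distributed sensor localization in random environments using minimal number of anchor nodes," *IEEE Trans. Signal Process.*, vol. 57, 2009.
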